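\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal Acceleration and Gradient Error Tolerance of the Gradient-Based Linearized Augmented Lagrangian Method for Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The OS-LALM algorithm of Nien and Fessler passes gradients through a low-pass filter and then takes one long proximal step. Its derivation requires a quadratic data-fitting term, and both its rate under continuation and its observed tolerance of gradient errors were left open. In this paper, we analyze the same recursion for any $L$-smooth convex loss and any closed convex regularizer. With exact gradients and penalty parameters $\rho_k\sim4/k$, the last iterate attains the optimal rate $O(L/k^2)$. The constant $4$ cannot be replaced by any constant in $(1,4)$, including the original $\pi$. With unbiased gradient estimates of variance $\sigma^2$ and a step size tuned to the horizon $K$, the last iterate attains the optimal expected rate $O(L/K^2+\sigma/\sqrt K)$ and is nearly stationary. Finally, for every polyhedral regularizer, including anisotropic total variation with box constraints, we prove that bounded unbiased errors orthogonal to the optimal face do not accumulate. If the step size is also below a threshold independent of $K$, then, with prescribed probability, the iterates lie exactly on that face from an explicit iteration up to $K$, and only the noise along the face enters the tuning and the leading term of the rate. The stochastic results concern independently sampled subsets, not cyclic ones.
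\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ccelerated} first-order methods and ordered subsets (OS) \cite{erdogan} are two standard ways to shorten statistical image reconstruction in X-ray computed tomography (CT). They are hard to combine. Momentum accumulates the errors of subset gradients \cite{devolder}, and these errors appear as artifacts in the image \cite{kim}. Nien and Fessler \cite{nien} approached this problem through the linearized augmented Lagrangian (AL) method. For a quadratic data-fitting term, they reduced it to a recursion, OS-LALM, that averages past gradients and takes a proximal step whose length grows as the AL penalty parameter decreases. In their experiments it was as fast as momentum methods and produced fewer artifacts. They suggested that the averaging filters out gradient errors, and they left open the convergence rate under continuation and the analysis with more than one subset.

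The usual accelerated methods are arranged differently. FISTA \cite{beck} takes a short proximal step along the latest gradient, so gradient errors enter the image unfiltered. The methods of \cite{nesterov,auslender} and their stochastic versions \cite{xiao,lan} take long proximal steps. However, they evaluate gradients at averages of images, and they return either an average or the result of a second, short step. Averaging generally destroys the zeros and flat regions that a proximal mapping creates. Unaccelerated dual averaging does identify such structure under noise \cite{lee,duchi}, whereas the proximal stochastic gradient method need not \cite{poon}. Recent last-iterate bounds for the latter \cite{vaidyan,condat} are not accelerated. It is therefore natural to ask whether a single sequence of proximal outputs, using one subset per update, can converge at the optimal rate and also keep the structure of the solution.

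In this paper, we show that the OS-LALM recursion does both, and that it does not need a quadratic loss. We prove optimal last-iterate rates with exact and with unbiased gradients, and we determine the critical continuation constant. These rates match the known minimax rates. We then obtain a bound that can be much smaller for polyhedral regularizers: the filter and the proximal mapping together remove bounded unbiased errors orthogonal to the optimal face. To our knowledge, this is the first accelerated guarantee, with one sample per update, in which the returned image lies on that face and the leading noise term involves only the noise along it.

Section~\ref{sec:back} recalls the recursion and the closest earlier work. Section~\ref{sec:main} states the convergence results, Section~\ref{sec:ct} explains how they apply to CT, and Section~\ref{sec:concl} concludes. All proofs are in the supplementary material that follows.

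\section{Background}\label{sec:back}
\subsection{Gradient-based linearized AL method}
We study the problem
\begin{equation}\label{eq:prob}
\hat x\in\arg\min_{x\in\mathbb R^n}\{\Psi(x)\triangleq\ell(x)+h(x)\},
\end{equation}
where $\ell$ is convex with an $L$-Lipschitz gradient, and $h$ is closed, proper, and convex. We assume that a minimizer exists, fix one, and let $D>0$ be an upper bound on $\|x_0-\hat x\|$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Let $\zeta_k=\nabla\ell(x_k)+e_k$ be a gradient estimate with error $e_k$. Given a step size $t>0$, penalty parameters $\rho_k\in(0,1]$, and $g_0=\zeta_0$, the recursion of \cite{nien} is, for $k\ge1$,
\begin{equation}\label{eq:alg}
\begin{cases}
s_k=\rho_k\zeta_{k-1}+(1-\rho_k)g_{k-1}\\
x_k=\prox_{(t/\rho_k)h}\big(x_{k-1}-(t/\rho_k)s_k\big)\\
g_k=\frac{\rho_k}{1+\rho_k}\zeta_k+\frac{1}{1+\rho_k}g_{k-1},
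\end{cases}
\end{equation}
where $\prox_f(y)\triangleq\arg\min_x\{f(x)+\frac12\|x-y\|^2\}$ is evaluated exactly. When $\ell=\ell_1+\dots+\ell_M$ and $\zeta_k=M\nabla\ell_{m_k}(x_k)$, this is OS-LALM, and $k$ counts subset updates. Each update uses one gradient estimate and one proximal mapping.

\subsection{Related methods}
For quadratic $\ell$ and exact gradients, \eqref{eq:alg} is an instance of the primal-dual algorithm of Chambolle and Pock \cite{cp11}, as shown in \cite{nien}. Accelerated objective bounds are known for averages of its iterates \cite{cp16} and for last iterates of modified algorithms \cite{trandinh}. The equivalence holds because an average of gradients of a quadratic is its gradient at an average. The gradient extrapolation method \cite{lanzhou} handles general losses by averaging the images. Recursion \eqref{eq:alg} averages the gradients, so for general $\ell$ it is a different algorithm, and the AL convergence theory does not apply.

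For $h=0$, \eqref{eq:alg} is quasi-hyperbolic momentum \cite{ma}. Proximal steps along averaged gradients were studied in \cite{gao}, with unaccelerated stationarity bounds for nonconvex problems. The proximal optimized gradient method \cite{taylor,bok} is accelerated and evaluates gradients at proximal outputs, but it uses exact gradients and steps of order $1/L$. In the continuous-time limit of \eqref{eq:alg}, the long proximal step acts as a damping driven by the curvature of $h$. This mechanism was studied with constant coefficients in \cite{attouch}.

\section{Convergence properties}\label{sec:main}
\subsection{Downward continuation with exact gradients}
We use the continuation sequence
\begin{equation}\label{eq:rho}
\rho_1=1,\qquad
\rho_{k+1}=\max\Big\{\frac{\rho_k}{\sqrt{1+\rho_k/2}},\ \rho_{\min}\Big\},\qquad 0\le\rho_{\min}\le1,
\end{equation}
without restarts. It has the form of the step-size rule in \cite{cp11}. When $\rho_{\min}=0$, it satisfies $4/(k+3)\le\rho_k\le5/(k+4)$ and $k\rho_k\to4$.

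\begin{theorem}\label{thm:exact}
Run \eqref{eq:alg} and \eqref{eq:rho} with exact gradients and $t\le1/L$. Then, for every $k\ge1$,
\begin{equation}\label{eq:rate}
\Psi(x_k)-\Psi(\hat x)\le C\rho_k^2D^2/t .
\end{equation}
If, in addition, $\rho_{\min}>0$ and $\Psi(x)-\Psi(\hat x)\ge\frac\mu2\|x-\hat x\|^2$ for all $x$ and some $\mu>0$, then
\begin{equation}\label{eq:linear}
\Psi(x_k)-\Psi(\hat x)\le\frac{C\rho_k^2D^2}{t}
\exp\Big(-ck\min\Big\{\rho_{\min},\frac{t\mu}{\rho_{\min}}\Big\}\Big).
\end{equation}
\end{theorem}

With $t=1/L$ and $\rho_{\min}=0$, Theorem~\ref{thm:exact} gives the rate $O(LD^2/k^2)$. With $\mu\le L$ and $\rho_{\min}=\sqrt{\mu/L}$, it gives the linear rate $\exp(-ck\sqrt{\mu/L})$. Both are optimal for first-order methods up to the constants \cite{nemirovski}. For $\mu\ll L$, this value of $\rho_{\min}$ has the same order as the critical damping parameter derived in \cite{nien} for quadratic $\ell$ and $h=0$.

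Between restarts and above its lower bound, the continuation sequence of \cite{nien} behaves like $\pi/k$. For general losses, the change from $\pi$ to $4$ is necessary.

\begin{theorem}\label{thm:sharp}
Fix a sequence $\rho_k\in(0,1]$ with $k\rho_k\to\kappa\in(1,4)$. Run \eqref{eq:alg} with $h=0$, exact gradients, and $t=1/L$. There is no constant $A$ such that
\[
\ell(x_k)-\ell(\hat x)\le AL\,|x_0-\hat x|^2/k^2
\]
for all $k\ge1$, all $L>0$, all $x_0$, and all $L$-smooth convex functions $\ell$ on $\mathbb R$ with a minimizer $\hat x$.
\end{theorem}

\subsection{Random subsets}
Let $\mathcal F_k$ be the history before $\zeta_k$ is drawn, so that $x_k$ is $\mathcal F_k$-measurable. We assume that
\begin{equation}\label{eq:noise}
\Ex[e_k\mid\mathcal F_k]=0,\qquad
\Ex[\|e_k\|^2\mid\mathcal F_k]\le\sigma^2+\Lambda\big(\ell(x_k)-\ell(\hat x)-\ip{\nabla\ell(\hat x)}{x_k-\hat x}\big).
\end{equation}
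The case $\Lambda=0$ is the usual bounded-variance model. Suppose that subsets are drawn independently and uniformly, and that each $M\ell_m$ is convex and $L_{\max}$-smooth. Then \eqref{eq:noise} holds with $\Lambda=4L_{\max}$ and with $\sigma^2$ equal to twice the variance at $\hat x$. No subset balance condition is needed.

\begin{theorem}\label{thm:stoch}
Assume \eqref{eq:noise}. Let $\rho_{\min}=0$, $K\ge1$, $t\le1/(2L)$, and $t\Lambda K\le c_0$, where $c_0>0$ is a sufficiently small absolute constant. Then
\begin{equation}\label{eq:stoch}
\Ex\Psi(x_K)-\Psi(\hat x)\le C\Big(\frac{D^2}{tK^2}+t\sigma^2K\Big).
\end{equation}
Now choose $t=\min\{1/(2L),\,c_0/(\Lambda K),\,D/(\sigma K^{3/2})\}$, omitting terms with a zero denominator, and set
\[
R_K\triangleq\frac{LD^2}{K^2}+\frac{\Lambda D^2}{K}+\frac{\sigma D}{\sqrt K}.
\]
Then
\begin{equation}\label{eq:tuned}
\Ex\Psi(x_K)-\Psi(\hat x)\le CR_K,\qquad
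\Ex\dist\big(0,\partial\Psi(x_K)\big)^2\le C\Big((L+\Lambda)R_K+\frac{R_K^2}{D^2}\Big).
\end{equation}
\end{theorem}

For $\Lambda=0$, the first bound in \eqref{eq:tuned} is minimax optimal \cite{nemirovski,lan}. For $\Lambda>0$, see \cite{ilandarideva} for accelerated methods that average images under a similar noise model. The second bound concerns the subdifferential at the returned image itself. When $h$ is nonsmooth, it does not follow from a small objective error: a point arbitrarily close to a kink can have only large subgradients.

\subsection{Gradient error tolerance}
The term $t\sigma^2K$ in \eqref{eq:stoch} is the familiar error accumulation of accelerated methods. We now show that, for structured regularizers, only part of the error accumulates.

Partition the coordinates into blocks $x[0],x[1],\dots,x[B]$, where $B\ge1$ and block $0$ may be empty. Suppose that $h(x)=\sum_{i=0}^Bh_i(x[i])$. By the optimality of $\hat x$, the functions
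\[
h_i^\circ(y)\triangleq h_i(y)-h_i(\hat x[i])+\ip{\nabla\ell(\hat x)[i]}{y-\hat x[i]}
\]
are non-negative. We call $F_i\triangleq\{y:h_i^\circ(y)=0\}$ the optimal face of block $i$, and we assume that, for some $\delta>0$,
\begin{equation}\label{eq:face}
h_i^\circ(y)\ge\delta\dist(y,F_i)\qquad\text{for all }y\text{ and }1\le i\le B.
\end{equation}
Nothing further is required of block $0$. Every polyhedral $h$ satisfies \eqref{eq:face} with all coordinates in block $1$, because polyhedral functions have weak sharp minima \cite{burke}. For an $\ell_1$ penalty or a box constraint, one can instead make each strictly complementary active coordinate its own block and put the others in block $0$.

Let $\Pi$ be the orthogonal projection onto the subspace
\[
\mathcal T\triangleq\{x:\ x[i]\in\operatorname{span}(F_i-\hat x[i])\text{ for }1\le i\le B\},
\]
and let $D_0\triangleq\big(\sum_{i=1}^B\dist(x_0[i],F_i)^{3/2}\big)^{2/3}$. We assume that, for some $\nu\ge\delta$,
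\begin{equation}\label{eq:noise2}
\Ex[e_k\mid\mathcal F_k]=0,\qquad
\Ex[\|\Pi e_k\|^2\mid\mathcal F_k]\le\sigma_{\mathcal T}^2,\qquad
\|e_k[i]\|\le\nu\quad(1\le i\le B).
\end{equation}
Individual errors may therefore be much larger than the margin $\delta$.

\begin{theorem}\label{thm:tol}
Assume \eqref{eq:face} and \eqref{eq:noise2}. Let $\rho_{\min}=0$, $K\ge1$, $0<\varepsilon<1/2$, and
\begin{equation}\label{eq:T}
T\triangleq\frac D\delta\sqrt{\frac{L}{\varepsilon t}}+\sqrt{\frac{D_0}{\delta t}}
+B^{1/3}\Big(\frac\nu\delta\Big)^3\log\frac B\varepsilon .
\end{equation}
Suppose that
\begin{equation}\label{eq:cond}
t\le\frac1{2L},\qquad t^2\nu^2T^3\le c_1D^2,\qquad t^2\sigma_{\mathcal T}^2K^3\le D^2,
\end{equation}
where $c_1>0$ is a sufficiently small absolute constant. Then, with probability at least $1-2\varepsilon$,
\begin{align}
\Psi(x_k)-\Psi(\hat x)&\le\frac{CD^2}{\varepsilon tk^2}&&\text{for all }1\le k\le K,\label{eq:tolrate}\\
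x_k[i]&\in F_i&&\text{for all }1\le i\le B\text{ and }CT\le k\le K.\label{eq:ident}
\end{align}
\end{theorem}

Since $t^2T^3=O(\sqrt t)$ as $t\to0$, the first two conditions in \eqref{eq:cond} hold for all $t\le t_0$, where $t_0>0$ depends on the problem and on $\varepsilon$ but not on $K$. Choosing $t=\min\{t_0,D/(\sigma_{\mathcal T}K^{3/2})\}$ gives, with probability at least $1-2\varepsilon$,
\begin{equation}\label{eq:local}
\Psi(x_K)-\Psi(\hat x)\le\frac C\varepsilon\Big(\frac{D^2}{t_0K^2}+\frac{\sigma_{\mathcal T}D}{\sqrt K}\Big).
\end{equation}
The errors orthogonal to $\mathcal T$ affect only the constant in the $1/K^2$ term. With this step size $T=O(K^{3/4})$, so the range in \eqref{eq:ident} is nonempty for large $K$. If $\sigma_{\mathcal T}=0$, we may let $K\to\infty$ with $t$ fixed. The rate $O(1/k^2)$ then holds for all $k$, although the errors never decrease.

FISTA does not have this property. Let $\ell(x)=\delta\ip{\mathbf 1}{x}$, let $h$ enforce $x\ge0$, and let $e_k=\pm\nu\mathbf 1$ with independent fair signs and $\nu>\delta$. Here $\hat x=0$ and $\mathcal T=\{0\}$. By Theorem~\ref{thm:tol}, with a small fixed step, \eqref{eq:alg} reaches $\hat x$ and stays there with probability at least $1-2\varepsilon$. For any momentum weights $\beta_k\in[0,1]$, the FISTA update is
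\[
x_k=\big[x_{k-1}+\beta_k(x_{k-1}-x_{k-2})-t(\delta\mathbf 1+e_{k-1})\big]_+ .
\]
Whenever the sign is negative, it gives $x_k+x_{k-2}\ge t(\nu-\delta)\mathbf 1$. Hence, for every fixed $t>0$, FISTA almost surely fails to converge to $\hat x$.

\section{Application to X-ray CT}\label{sec:ct}
Penalized weighted least-squares reconstruction is a special case of \eqref{eq:prob}. The results also cover the monoenergetic transmission Poisson loss
\[
\ell(x)=\sum_j\big(b_je^{-[Ax]_j}+y_j[Ax]_j\big)
\]
with a non-negative system matrix $A$, when $h$ enforces $x\ge0$. To obtain global smoothness, extend each scalar summand to negative arguments by its second-order Taylor polynomial at zero. If $x_0\ge0$, the algorithm never evaluates this extension, because all its iterates are feasible. A positive diagonal majorizer can replace $L$ through a diagonal change of variables.

Suppose that $h$ is anisotropic total variation plus a bounded box constraint, that $x_0$ is feasible, and that subsets are drawn independently and uniformly. Then \eqref{eq:face} and \eqref{eq:noise2} hold with a single block. If $-\nabla\ell(\hat x)$ lies in the relative interior of $\partial h(\hat x)$, then $\mathcal T$ consists of the images that are constant on each flat region of $\hat x$ and vanish where the box constraint is active. In that case \eqref{eq:ident} says that these regions become exactly flat in the iterates. The leading term of \eqref{eq:local} involves only the regional averages of the subset gradient errors.

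\section{Conclusion}\label{sec:concl}
With the continuation sequence \eqref{eq:rho}, the recursion underlying OS-LALM is an optimal first-order method for smooth convex losses with convex regularizers, both with exact gradients and with unbiased gradients of bounded variance. For polyhedral regularizers and bounded unbiased errors, Theorem~\ref{thm:tol} gives a precise form to the low-pass explanation suggested in \cite{nien}. Our analysis does not cover cyclic subset orders, adaptive restarts, or inexact proximal mappings, and we have not tested the modified continuation sequence on CT data.

\bigskip
\begin{center}{\Large Supplementary Material}\end{center}

\section{Convergence analysis of the gradient-based linearized AL method}
\subsection{Normalization and filter estimates}
Replacing $(\ell,h,e_k,t)$ by $(t\ell,th,te_k,1)$ leaves $x_k$ unchanged and multiplies $L,\mu,\sigma,\Lambda,\sigma_{\mathcal T},\nu,\delta$ by $t$. Moving a linear function from $\ell$ to $h$ also leaves $x_k$ unchanged, since the weights in $s_k$ and $g_k$ sum to one. Except in the proof of Theorem~\ref{thm:sharp}, we therefore assume
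\[
t=1,\qquad\hat x=0,\qquad\ell\ge\ell(0)=0,\qquad h\ge h(0)=0 .
\]
In particular, $\|\nabla\ell(x)\|^2\le2L\ell(x)\le2L\Psi(x)$.

Let $\gamma_k\triangleq1/\rho_k$, with $\gamma_0=\rho_0=1$. By \eqref{eq:rho}, there are $\theta_k\in[0,1]$ such that
\begin{equation}\label{eq:gamma}
\frac{2\gamma_{k+1}^2}{\gamma_k}=2\gamma_k+1-\theta_k,\qquad0\le\gamma_{k+1}-\gamma_k\le\frac14 .
\end{equation}
For $k\ge1$, if $\rho_{k+1}>\rho_{\min}$, then $\theta_k=0$ and $\gamma_{k+1}-\gamma_k\ge1/5$. If $\rho_k=\rho_{\min}$, then $\theta_k=1$.

Define $w_k\triangleq\zeta_k-g_k$ and $u_k\triangleq x_k-w_k$, so that $w_0=0$ and $u_0=x_0$. For $k\ge1$, the proximal step gives
\[
p_k\triangleq-s_k-\rho_k(x_k-x_{k-1})\in\partial h(x_k).
\]
Since $g_k-g_{k-1}=\rho_kw_k$ and $s_k=g_{k-1}+\rho_kw_{k-1}$, we have
\begin{equation}\label{eq:d}
d_k\triangleq u_k-u_{k-1}=-\gamma_k(g_k+p_k).
\end{equation}
We use two extrapolated points and their difference:
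\begin{equation}\label{eq:vz}
v_k\triangleq x_{k-1}+(2\gamma_k+2)(x_k-x_{k-1}),\qquad
z_k\triangleq u_{k-1}+(2\gamma_k+2)d_k,\qquad r_k\triangleq v_k-z_k .
\end{equation}
It follows that $u_k$ is a convex combination of $x_0,z_1,\dots,z_k$ with deterministic weights, and that
\begin{equation}\label{eq:r}
r_k=(2\gamma_k+2)w_k-(2\gamma_k+1)w_{k-1}=2\gamma_k(\zeta_k-\zeta_{k-1})-w_{k-1}.
\end{equation}

Each of $g_k,s_k,w_k,r_k$ is a deterministic linear combination of the $\zeta_j$. A bar denotes the same combination of the gradients $\nabla\ell(x_j)$, and a tilde denotes the same combination of the errors $e_j$. For example, $r_k=\bar r_k+\tilde r_k$. The identities \eqref{eq:r} hold for each part separately.

\begin{lemma}\label{lem:filter}
For $k\ge1$, $g_k$ is a convex combination of $\zeta_0,\dots,\zeta_k$ with weights at most $1/(1+\gamma_k)$, and $s_k$ is a convex combination of $\zeta_0,\dots,\zeta_{k-1}$ with weights at most $2\rho_k$. Moreover, for $k\ge0$, if $\|\nabla\ell(x_j)\|\le a\rho_j$ for $0\le j\le k$, then
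\[
\|\bar g_k\|\le2a\rho_k,\qquad\|\bar s_{k+1}\|\le3a\rho_{k+1}.
\]
The last implication also holds for root-mean-square norms.
\end{lemma}
\begin{proof}
The weights of $g_1$ equal $1/2$. Step $k$ multiplies the old weights by $\gamma_k/(1+\gamma_k)$ and adds the weight $1/(1+\gamma_k)$. Since $\gamma_k\le1+\gamma_{k-1}$, both weight bounds follow. By induction and \eqref{eq:gamma},
\[
(1+\gamma_k)\|\bar g_k\|\le a\rho_k\big(1+2\gamma_k^2/\gamma_{k-1}\big)\le2a\rho_k(1+\gamma_k).
\]
Finally, $\|\bar s_{k+1}\|\le2a\rho_k\le3a\rho_{k+1}$. Only the triangle inequality was used.
\end{proof}

\subsection{An energy inequality}
Viewing $x_k$ as an average of the points $v_k$ is an idea from accelerated online-to-batch conversions \cite{cutkosky,joulani}. Here the long proximal step adds a term in $p_{k+1}-p_k$, which we control using the convex conjugate $h^*$. Projections will let us ignore errors in directions where $v_k$ vanishes. We consider two settings:
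\begin{itemize}
\item[(i)] $e_k=0$ for all $k$, $L\le1$, $\lambda\triangleq1$, and $P_k\triangleq I$.
\item[(ii)] $\rho_{\min}=0$, $L\le1/2$, $\lambda\triangleq2$, and the $P_k$ are mutually commuting orthogonal projections with $P_kv_k=v_k$.
\end{itemize}
Write $P_k^\perp\triangleq I-P_k$, $\Psi_k\triangleq\Psi(x_k)$, and $H_k\triangleq h^*(p_k)=\ip{p_k}{x_k}-h(x_k)\ge0$. For $k\ge1$, define
\begin{align*}
E_k&\triangleq2\gamma_k(\gamma_k+1)(2\Psi_k+H_k)+\tfrac12\|P_kz_k\|^2
+\lambda(\gamma_k+2)\|\bar w_k\|^2+\|P_k^\perp\bar r_k\|^2,\\
S_k&\triangleq2\theta_k\gamma_k(\Psi_k+\|d_k\|^2)+\gamma_kH_k+\|\bar w_k\|^2,\\
N_{k+1}&\triangleq\|P_{k+1}\tilde r_{k+1}\|^2+\|P_{k+1}P_k^\perp\tilde r_k\|^2 .
\end{align*}
Let $\eta_k\triangleq(\rho_k-\rho_{k+1})/2$. Then $\prod_{k\ge1}(1+\eta_k)\le e^{1/2}<2$.

\begin{lemma}\label{lem:energy}
In either setting, $E_1\le C(D^2+\|e_0\|^2+\|e_1\|^2)$, and for every $k\ge1$,
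\begin{equation}\label{eq:energy}
E_{k+1}\le(1+\eta_k)E_k-S_k+\frac{\theta_k}2\big(\|u_{k-1}\|^2-\|u_k\|^2\big)
-2\gamma_{k+1}\ip{e_{k+1}}{v_{k+1}}+N_{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
Both $\prox_h$ and $I-\prox_h$ are nonexpansive and fix $0$. Hence $\|x_1\|$ and $\|p_1\|$ are at most $\|x_0-\zeta_0\|\le2D+\|e_0\|$. Also, $\Psi_1+H_1=\ell(x_1)+\ip{p_1}{x_1}$. The vectors $z_1,\bar w_1,\bar r_1$ are fixed linear combinations of $x_0,x_1$, their gradients, and $e_0,e_1$. This proves the bound on $E_1$.

Fix $k\ge1$, and abbreviate $\gamma=\gamma_{k+1}$, $P=P_{k+1}$, and $\Delta=\nabla\ell(x_{k+1})-\nabla\ell(x_k)$. Let
\[
q\triangleq2\gamma(\zeta_{k+1}+p_{k+1})+2\gamma^2(p_{k+1}-p_k).
\]
From \eqref{eq:d} and $(1+\gamma)g_{k+1}=\zeta_{k+1}+\gamma g_k$, we obtain
\[
(2\gamma+2)d_{k+1}=-q-2\gamma^2(g_k+p_k)=-q+(2\gamma_k+1-\theta_k)d_k .
\]
Since $z_k=u_k+(2\gamma_k+1)d_k$, this means that $z_{k+1}=z'-q$, where $z'\triangleq z_k-\theta_kd_k$.

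We first bound $\ip q{v_{k+1}}$ from below. Recall that $v_{k+1}=x_{k+1}+(2\gamma+1)(x_{k+1}-x_k)$. With $G=\nabla\ell(x_{k+1})+p_{k+1}$, convexity and smoothness give
\[
\ip G{x_{k+1}}\ge\Psi_{k+1}+H_{k+1},\qquad
\ip G{x_{k+1}-x_k}\ge\Psi_{k+1}-\Psi_k+\frac{\|\Delta\|^2}{2L}.
\]
The monotonicity of $\partial h$, followed by $x_{k+1}\in\partial h^*(p_{k+1})$, gives
\[
\ip{p_{k+1}-p_k}{v_{k+1}}\ge\ip{p_{k+1}-p_k}{x_{k+1}}\ge H_{k+1}-H_k .
\]
Using $\lambda L\le1$, we conclude that
\begin{equation}\label{eq:lower}
\begin{split}
\ip q{v_{k+1}}\ge{}&2\gamma(\gamma+1)(2\Psi_{k+1}+H_{k+1})-2\gamma(2\gamma+1)\Psi_k-2\gamma^2H_k\\
&+\lambda\gamma(2\gamma+1)\|\Delta\|^2+2\gamma\ip{e_{k+1}}{v_{k+1}} .
\end{split}
\end{equation}

Next, $Pv_{k+1}=v_{k+1}$ and $q=z'-z_{k+1}$ imply
\begin{equation}\label{eq:upper}
\ip q{v_{k+1}}=\tfrac12\|Pz'\|^2-\tfrac12\|Pz_{k+1}\|^2+\tfrac12\|Pr_{k+1}\|^2-\tfrac12\|P(v_{k+1}-z')\|^2 .
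\end{equation}
We drop the last term. For the first term, we claim that
\begin{equation}\label{eq:zprime}
\begin{split}
\tfrac12\|Pz'\|^2\le{}&\tfrac12\|P_kz_k\|^2+\|P_k^\perp\bar r_k\|^2+\|PP_k^\perp\tilde r_k\|^2\\
&+\tfrac{\theta_k}2\big(\|u_{k-1}\|^2-\|u_k\|^2\big)-2\theta_k\gamma_k\|d_k\|^2 .
\end{split}
\end{equation}
In setting (i), this follows from $2\ip{z_k}{d_k}=\|u_k\|^2-\|u_{k-1}\|^2+(4\gamma_k+3)\|d_k\|^2$. In setting (ii), $\theta_k=0$ and $P_k^\perp z_k=-P_k^\perp r_k$. Since the projections commute, $\|Pz_k\|^2\le\|P_kz_k\|^2+\|PP_k^\perp r_k\|^2$, which gives \eqref{eq:zprime}.

In both settings,
\begin{equation}\label{eq:split}
\tfrac12\|Pr_{k+1}\|^2+\|P^\perp\bar r_{k+1}\|^2\le\tfrac\lambda2\|\bar r_{k+1}\|^2+\|P\tilde r_{k+1}\|^2 .
\end{equation}
By \eqref{eq:r}, we have $2\gamma\Delta=(2\gamma+2)\bar w_{k+1}-2\gamma\bar w_k$ and $\bar r_{k+1}=(2\gamma+2)\bar w_{k+1}-(2\gamma+1)\bar w_k$. On expanding, the cross terms cancel in
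\begin{equation}\label{eq:cancel}
\begin{split}
\gamma(2\gamma+1)\|\Delta\|^2-\tfrac12\|\bar r_{k+1}\|^2
&=\frac{(\gamma+1)^2}\gamma\|\bar w_{k+1}\|^2-(\gamma+\tfrac12)\|\bar w_k\|^2\\
&\ge(\gamma+2)\|\bar w_{k+1}\|^2-(\gamma_k+1)\|\bar w_k\|^2 .
\end{split}
\end{equation}
Finally, \eqref{eq:gamma} gives
\[
2\gamma(2\gamma+1)=4\gamma_k(\gamma_k+1)-2\theta_k\gamma_k+2(\gamma-\gamma_k),\qquad
2\gamma^2\le2\gamma_k(\gamma_k+1)-\gamma_k,
\]
and $2(\gamma-\gamma_k)\Psi_k\le\eta_kE_k$ because $\gamma\le\gamma_k+1$. Combining these facts with \eqref{eq:lower}--\eqref{eq:cancel} yields \eqref{eq:energy}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
We use setting (i), in which $\bar w_k=w_k$. Let $k_0\ge1$ be the first index with $\rho_{k_0}=\rho_{\min}$, or $k_0=\infty$ if $\rho_{\min}=0$. Since $\theta_k=0$ for $1\le k\le k_0-2$, Lemma~\ref{lem:energy} gives $E_k\le2E_1\le CD^2$ for $k<k_0$. The convex combination property after \eqref{eq:vz} then gives $\|u_k\|\le CD$ for $k<k_0$. If $k_0$ is finite, Lemma~\ref{lem:energy} also gives $E_{k_0}\le CD^2$.

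For $k\ge k_0$, we have $\theta_k=1$ and $\eta_k=0$. Thus $E_k'\triangleq E_k+\frac12\|u_{k-1}\|^2$ satisfies
\[
E'_{k+1}\le E_k'-S_k .
\]
Therefore $E_k\le CD^2$ for all $k$, which proves \eqref{eq:rate}.

Now assume the growth condition, and let $k\ge k_0$ and $\gamma=1/\rho_{\min}$. By \eqref{eq:d} and \eqref{eq:vz},
\[
\|u_{k-1}\|+\|z_k\|\le C\big(\|x_k\|+\|w_k\|+\gamma\|d_k\|\big).
\]
Moreover, $\|x_k\|^2\le2\Psi_k/\mu\le S_k/(\gamma\mu)$. Hence $E_k'\le C\big(\gamma+1/(\gamma\mu)\big)S_k$, and
\[
E'_{k+1}\le\big(1-c\min\{\rho_{\min},\mu/\rho_{\min}\}\big)E_k' .
\]
Since $k_0\le5/\rho_{\min}$, the first $k_0$ steps affect only the constant in \eqref{eq:linear}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
We pass to the differential equation of \cite{su} and use its slow decay for $|x|$ under subcritical damping, a phenomenon established in \cite{apidopoulos}. We include the argument for completeness.

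Suppose that a constant $A$ exists. For $t>0$, let $\ell(x)=x^2/(2t)$ if $|x|\le t$, and $\ell(x)=|x|-t/2$ otherwise. Then $L=1/t$. Starting from $x_0=1$, we have
\[
|x_k|\le\frac A{tk^2}+\frac t2,\qquad|\zeta_k|\le1,\qquad x_k-x_{k-1}=-\frac t{\rho_k}s_k .
\]
Interpolate $x_k$ linearly, and $\zeta_k$ by a step function, at the times $\tau=k\sqrt t$. Since $1/\rho_k=O(k)$, the interpolants of $x_k$ are uniformly Lipschitz on bounded intervals. Along a sequence $t\to0$, they converge locally uniformly to a function $X$, and the step functions converge weak-$*$ to a function $\chi$. These limits satisfy $X(0)=1$, $|X(\tau)|\le A/\tau^2$, $|\chi|\le1$, and $\chi=\operatorname{sign}X$ almost everywhere on $\{X\ne0\}$.

For $j\ge1$, the weight of $\zeta_j$ in $g_k$ is $\rho_j\prod_{i=j}^k(1+\rho_i)^{-1}$. For each fixed $a\in(0,1)$, it equals $(1+o(1))\kappa j^{\kappa-1}/k^\kappa$ uniformly for $ak\le j\le k$. The remaining weights have total mass tending to $a^\kappa$. Also, $|s_k-g_{k-1}|\le2\rho_k$. Passing to the limit gives
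\[
X'(\tau)=-\tau^{1-\kappa}\int_0^\tau y^{\kappa-1}\chi(y)\,dy .
\]
With $\alpha=\kappa-1\in(0,3)$, we therefore have $X''+(\alpha/\tau)X'+\chi=0$, $\chi X=|X|$, and $\chi X'=|X|'$ almost everywhere.

Let $b=2\alpha/3\in(0,2)$ and
\[
V(\tau)\triangleq\tau^b|X|+\tfrac12\tau^{b-2}\big[(\tau X'+bX)^2+b(1-\alpha/3)X^2\big].
\]
Differentiating, and using $|X|\le A/\tau^2$, gives
\[
V'=-\tfrac12b(1+\alpha/3)(2-b)\tau^{b-3}X^2\ge-CA\tau^{-5}V .
\]
Since $V$ is positive near zero, it stays bounded away from zero as $\tau\to\infty$. However, $\tau^b|X|\to0$ and $\tau^{b-2}X^2\to0$. Hence $\tau^{b/2}|X'|$ is eventually bounded away from zero. Because $X'$ is continuous and $b/2<1$, this forces $|X|\to\infty$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:stoch}}
We use setting (ii) with $P_k=I$. All iterates have finite second moments by induction, so
\[
Q\triangleq\max\{D^2,\Ex E_1,\dots,\Ex E_K\}<\infty .
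\]
For $0\le j\le K$, we have $\Ex\ell(x_j)\le Q\rho_j^2$, and hence $\Ex\|e_j\|^2\le\sigma^2+\Lambda Q\rho_j^2$. By \eqref{eq:r},
\begin{equation}\label{eq:rtilde}
\tilde r_k=2\gamma_k(e_k-e_{k-1})-e_{k-1}+\tilde g_{k-1}.
\end{equation}
Since $\tilde g_{k-1}$ is a convex combination of errors, $\Ex\|\tilde r_k\|^2\le C(k^2\sigma^2+\Lambda Q)$ for $k\le K$.

The point $v_k$ is $\mathcal F_k$-measurable, so $\Ex\ip{e_k}{v_k}=0$. Taking expectations in Lemma~\ref{lem:energy} and summing gives
\[
Q\le C(D^2+\sigma^2K^3)+C\Lambda KQ .
\]
For small $c_0$, we obtain $Q\le C(D^2+\sigma^2K^3)$. This is \eqref{eq:stoch} after rescaling. For the tuned step, $Q\le CD^2$, and in the original units $D^2/(tK^2)\le CR_K$. The first bound in \eqref{eq:tuned} follows.

By \eqref{eq:d}, the set $\partial\Psi(x_K)$ contains
\[
\nabla\ell(x_K)+p_K=\big(\nabla\ell(x_K)-\bar g_K\big)-\tilde g_K-\rho_Kd_K .
\]
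Since $\Ex\|\nabla\ell(x_j)\|^2\le2LQ\rho_j^2$, Lemma~\ref{lem:filter} bounds the second moment of the first term by $CLQ/K^2$. The errors are orthogonal in mean square, so the weight bound in Lemma~\ref{lem:filter} gives
\[
\Ex\|\tilde g_K\|^2\le C(\sigma^2/K+\Lambda Q/K^2).
\]
Finally, $d_K=(z_K-u_{K-1})/(2\gamma_K+2)$ gives $\Ex\|\rho_Kd_K\|^2\le CQ/K^4$. In the original units,
\[
\Ex\dist\big(0,\partial\Psi(x_K)\big)^2\le C\Big(\frac{(L+\Lambda)D^2}{tK^2}+\frac{\sigma^2}K+\frac{D^2}{t^2K^4}\Big).
\]
This proves the second bound in \eqref{eq:tuned}. \qed

\subsection{Proof of Theorem \ref{thm:tol}}
After normalization, we may take $h_i=h_i^\circ$, and $0\in F_i$. Let $O_k$ be the number of blocks $i\ge1$ with $x_k[i]\notin F_i$. Define $P_k$ blockwise. On a block $i\ge1$ for which both $x_{k-1}[i]$ and $x_k[i]$ lie in $F_i$, it is the projection onto $\operatorname{span}F_i$. On every other block, it is the identity. These projections commute and satisfy $P_kv_k=v_k$, so setting (ii) applies.

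By \eqref{eq:rtilde}, $\|\tilde r_k[i]\|\le6\gamma_k\nu$ for $i\ge1$, and $\Ex\|\Pi\tilde r_k\|^2\le36\gamma_k^2\sigma_{\mathcal T}^2$. Consequently,
\begin{equation}\label{eq:N}
N_{k+1}\le\|\Pi\tilde r_{k+1}\|^2+72\gamma_{k+1}^2\nu^2(O_k+O_{k+1}).
\end{equation}
Errors orthogonal to $\mathcal T$ thus contribute only while blocks are off their faces. We bound the total weighted time that they spend there, using $k/5\le\gamma_k\le k$.

\emph{Step 1: a stopping time.}
For Euclidean martingale differences $Y_j$ with $\|Y_j\|\le a_j$, Pinelis' inequality \cite[Theorem 3.5]{pinelis} states that
\[
\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2\sum_ja_j^2}\Big).
\]
By Lemma~\ref{lem:filter}, the squared weights in $\tilde s_k$ sum to at most $2\rho_k$. Hence
\[
\mathbb P\big(\|\tilde s_k[i]\|>\delta/4\big)\le2\exp\big(-\delta^2k/(320\nu^2)\big).
\]
By a union bound, there is an integer $1\le k_\nu\le C(\nu/\delta)^2\log\big(B\nu/(\varepsilon\delta)\big)$ such that, with probability at least $1-\varepsilon$,
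\begin{equation}\label{eq:good}
\|\tilde s_k[i]\|\le\delta/4\qquad\text{for all }k>k_\nu\text{ and }1\le i\le B.
\end{equation}
Since $\log(\nu/\delta)\le3(\nu/\delta)^{1/3}$, we have $k_\nu^3B\nu^2/\delta^2\le CT^3$.

Set $Y=C_1D^2/\varepsilon$, where $C_1\ge1$ will be chosen below. Until then, the constants $C$ do not depend on $C_1$. Let $\tau$ be the first $k\ge1$ such that $k=K$, or $E_k>Y$, or \eqref{eq:good} fails at index $k+1$. Each of these events is determined once $\zeta_k$ has been drawn, so $\{\tau\ge k\}\in\mathcal F_k$.

\emph{Step 2: the search direction before stopping.}
For $0\le j<\tau$, we have $\|\nabla\ell(x_j)\|\le\sqrt{LY}\rho_j$. Lemma~\ref{lem:filter} gives $\|\bar s_k\|\le3\sqrt{LY}\rho_k$ for $k\le\tau$. This is at most $\delta/4$ when
\[
k>k_L\triangleq60\sqrt{LY}/\delta,
\]
and $k_L\le60\sqrt{C_1}\,T$. For $i\ge1$, define
\[
\xi_{k,i}\triangleq\big(\|s_k[i]\|-\delta/2\big)_+
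\le\big(\|\bar s_k[i]\|-\delta/4\big)_++\big(\|\tilde s_k[i]\|-\delta/4\big)_+ .
\]
Then $\xi_{k,i}=0$ for $\max\{k_L,k_\nu\}<k\le\tau$. Using $\|\tilde s_k[i]\|\le\nu$, we obtain
\begin{equation}\label{eq:xi}
\sum_{k=1}^\tau\sum_{i=1}^B\gamma_k^2\xi_{k,i}^2\le18k_LLY+2k_\nu^3B\nu^2\le CC_1^{3/2}\delta^2T^3 .
\end{equation}

\emph{Step 3: excursions from the faces.}
Suppose that $x_k[i]\notin F_i$. Let $y$ be its projection onto $F_i$, and let $\omega=(x_k[i]-y)/\|x_k[i]-y\|$. Convexity and \eqref{eq:face} give
\[
\ip{p_k[i]}{x_k[i]-y}\ge h_i(x_k[i])\ge\delta\|x_k[i]-y\|,
\]
so $\ip{p_k[i]}\omega\ge\delta$. The vector $\omega$ is a subgradient of $\dist(\cdot,F_i)$ at $x_k[i]$. Since $x_{k-1}=x_k+\gamma_k(s_k+p_k)$, it follows that
\begin{equation}\label{eq:drift}
\dist(x_k[i],F_i)\le\dist(x_{k-1}[i],F_i)+\gamma_k(\xi_{k,i}-\delta/2).
\end{equation}

An \emph{excursion} of block $i$ is a maximal integer interval $[a,b]\subseteq[1,\tau]$ on which $x_k[i]\notin F_i$. Let $m=b-a+1$. Summing \eqref{eq:drift}, and using $\sum_{k=a}^b\gamma_k\ge mb/10$, gives
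\begin{equation}\label{eq:exc}
\frac{\delta mb}{20}\le\dist(x_{a-1}[i],F_i)+\sum_{k=a}^b\gamma_k\xi_{k,i}.
\end{equation}
The distance on the right vanishes unless $a=1$, in which case $m=b$. One of the two terms on the right is at least $\delta mb/40$. Applying the Cauchy--Schwarz inequality to the second, we get
\[
mb^2\le\mathbf 1_{\{a=1\}}\Big(\frac{40\dist(x_0[i],F_i)}\delta\Big)^{3/2}
+\frac{1600}{\delta^2}\sum_{k=a}^b\gamma_k^2\xi_{k,i}^2 .
\]
Summing over all excursions of all blocks and using \eqref{eq:xi} yields the pathwise bound
\begin{equation}\label{eq:count}
\sum_{k=1}^\tau\gamma_k^2O_k\le\sum_{\text{excursions}}mb^2\le CC_1^{3/2}T^3 .
\end{equation}

\emph{Step 4: closing the estimate.}
Multiply \eqref{eq:energy} by $\prod_{j=1}^k(1+\eta_j)^{-1}\in[\frac12,1]$ and sum over $1\le k<\tau$. The inner products form a square-integrable martingale, whose value at the bounded stopping time $\tau$ has mean zero. Also, $\Ex\|e_k\|^2\le\sigma_{\mathcal T}^2+B\nu^2$ and $B\le CT^3$. Therefore \eqref{eq:N} and \eqref{eq:count} give
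\[
\Ex E_\tau\le C_0\big(D^2+\sigma_{\mathcal T}^2K^3+C_1^{3/2}\nu^2T^3\big)
\]
for an absolute constant $C_0\ge1$ independent of $C_1$.

Choose $C_1=3C_0$ and $c_1=C_1^{-3/2}$. Then \eqref{eq:cond} gives $\Ex E_\tau\le\varepsilon Y$, so $\mathbb P(E_\tau>Y)\le\varepsilon$. With probability at least $1-2\varepsilon$, both $E_\tau\le Y$ and \eqref{eq:good} hold. On this event, $\tau=K$ and $E_k\le Y$ for all $k\le K$, which proves \eqref{eq:tolrate}.

By \eqref{eq:exc}, every excursion either starts at $1$ or contains an index with $\xi_{k,i}>0$. Hence $a\le\max\{k_L,k_\nu\}\le CT$. If $b<2a$, then $b\le CT$. Otherwise $m\ge b/2$, and \eqref{eq:count} again gives $b\le CT$. After enlarging $C$, no block is off its face for $CT\le k\le K$. This proves \eqref{eq:ident}. \qed

\end{document}
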